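# A Halving Argument for the Concentration of Log-Perplexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a text came from a given large language model (LLM) calls for error guarantees that are easy to verify. The guarantees of Radvand, Duenyas, and Tewari (2025) rest on one theorem, which says that log-perplexity concentrates exponentially around average cross-entropy under arbitrary dependence between tokens. We prove both parts of that theorem from a single lemma. The lemma compares a token with an independent redraw and then applies the half-angle formula for the hyperbolic cosine. The proof is self-contained and needs no Orlicz norms, higher-moment bounds, or optimization over distributions. It also gives an exponent more than four times as large at every tolerance.

## 1. Introduction

Schools, publishers, and firms often need to know whether a particular LLM wrote a document, and a wrong attribution can be costly. Radvand et al. (2025) propose tests built on log-perplexity, the average surprise that an evaluator model assigns to the observed tokens. Their main theorem bounds the probability that this average is far from its conditional expected value.

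The difficulty is that surprise is unbounded, because a token can have arbitrarily small probability. When a model evaluates its own output, the bound must nevertheless hold for all next-token distributions and depend only logarithmically on the vocabulary size $K$.

**What is the research gap?** Once the moment generating function (MGF) of one centered surprise is bounded, the theorem follows by a routine Chernoff argument. Existing proofs reach that MGF bound through sub-exponential norms, bounds on all moments, Lagrangian duality, or the analysis of a Taylor remainder. We reach it directly from one expectation, as Example 1 suggests.

**Example 1 (two draws of one token).** Draw $Y$ and $Y'$ independently from a distribution $p$ on $K$ tokens, and let $D=\log\big(p(Y')/p(Y)\big)$ be the difference of their surprises. Since $D$ is symmetric,
$$\mathbb E\cosh D=\mathbb E e^{D}\le \mathbb E[1/p(Y)]\le K\le\cosh(\log 2K).$$
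Measured by $\cosh$, the variable $D$ is therefore no larger than a fair coin with values $\pm\log 2K$. The identity $\cosh^2(x/2)=(1+\cosh x)/2$ shows that this comparison survives when both variables are halved. Repeated halving produces enough MGF parameters for the Chernoff argument.

**Main contributions.**

*One short proof of both parts.* Lemma 1 turns Example 1 into an MGF bound in three displayed lines. The same-model and cross-model cases then differ only in the bound on one expectation.

*A stronger inequality.* The same argument gives Theorem 2, which has a weaker hypothesis and better constants. Its exponent for large deviations does not depend on $K$.

Section 2 discusses earlier proofs, and Section 3 fixes notation. Section 4 states the inequalities, Section 5 applies them to detection, and Section 6 concludes. Appendix A contains the whole proof of the main theorem.

## 2. Literature review

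**Independent tokens.** Holenstein and Renner (2011) prove concentration of surprise at scale $\log K$. Our starting point, $\mathbb E[1/p(Y)]\le K$, is also theirs. They apply it to the remainder $z^\lambda-1-\lambda\log z$, after establishing monotonicity, concavity, and size estimates for this function in separate lemmas. The argument closest to ours is Lemma 8 of Tomamichel et al. (2009). It dominates the same remainder by a hyperbolic cosine, shifts the argument into a region of concavity, and applies Jensen's inequality and Taylor's theorem. In our proof, symmetry produces the hyperbolic cosine exactly, so there is no remainder to estimate.

Zhao (2022) obtains the rate $(\log K)^2/N$ by Lagrangian duality and proves that it is optimal. Zhao (2024) gives a simpler derivation, still for independent variables. Fradelizi et al. (2016) deduce MGF bounds for the surprise of a density from variance bounds for all its tempered versions. Their range of MGF parameters, like ours, does not shrink as the problem grows.

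**Dependent tokens.** Bell et al. (2024) prove a law of large numbers for the log-perplexity of generated text. Radvand et al. (2025) prove the exponential bound studied here. They estimate a sub-exponential norm in each of their two cases and convert it to an MGF bound using Vershynin (2018). For the same-model case, Xu et al. (2026, Appendix D) bound the tail of the surprise and integrate it to control every moment. Liu and Watbled (2009) treat general martingales with a conditional exponential moment by expanding the MGF in a series. Our proof passes through neither a norm nor a sequence of moments.

**Borrowed techniques.** The exponential method for martingales goes back to Hoeffding (1963), whose inequality already covers the bounded cross-model case. Symmetrization by an independent copy is standard (Wainwright 2019, Chapter 2). Recursions between the MGF at $\lambda$ and at $\lambda/2$ are familiar from the study of Poincaré inequalities (Aida and Stroock 1994). Our contribution is to observe that, after symmetrization, the half-angle formula gives such a recursion with no loss in the constant.

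## 3. Problem Setup and Notation

**Text generation.** Fix a prompt and a vocabulary $\mathcal X$ of size $K\ge2$. A generator $B$ draws tokens $Y_1,\dots,Y_N$, and an evaluator $A$ scores them. Their next-token distributions $p_n^B$ and $p_n^A$ may depend arbitrarily on $Y_1,\dots,Y_{n-1}$. Probabilities are taken under $B$, the symbol $\mathbb E_{n-1}$ denotes expectation given the first $n-1$ tokens, and logarithms are natural.

As in Radvand et al. (2025, Section 4), we assume that $p_n^A(y)>0$ whenever $p_n^B(y)>0$. This is the condition for the cross-entropy to be finite, and it is automatic when $A=B$.

**Statistical properties.** Define
$$Z_n=-\log p_n^A(Y_n)\ge0,\qquad X_n=Z_n-\mathbb E_{n-1}Z_n,\qquad S_N=\sum_{n=1}^N X_n .$$
The log-perplexity is $l_A=\frac1N\sum_n Z_n$, and the average cross-entropy is $h_N(B,A)=\frac1N\sum_n\mathbb E_{n-1}Z_n$. Their difference is $S_N/N$.

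## 4. Concentration inequalities

The cross-model case uses a floor on positive probabilities.

**Assumption 1.** For some $\epsilon\in(0,1)$, every nonzero value of $p_n^A$ and $p_n^B$ is at least $\epsilon$.

**Theorem 1 (Radvand et al. 2025, Theorem 1).** *Let $c=4\sqrt2/\log2$ and $t>0$.*

*(a) When $A=B$,*
$$\mathbb P\big(|S_N|\ge Nt\big)\le2\exp\left[-\frac{Nt}{2c\log K}\min\left(1,\frac{t}{c\log K}\right)\right].$$

*(b) When $A\ne B$ and Assumption 1 holds,*
$$\mathbb P\big(|S_N|\ge Nt\big)\le2\exp\left[-\frac{Nt}{2c\log(1/\epsilon)}\min\left(1,\frac{t}{c\log(1/\epsilon)}\right)\right].$$

*Proof.* See Appendix A.3.

The two parts follow from the cases $M=K$ and $M=1/\epsilon$ of the next result.

**Theorem 2.** *Let $M\ge1$, and suppose that $\mathbb E_{n-1}e^{Z_n}\le M$ almost surely for every $n\le N$. Then, for every $t>0$,*
$$\mathbb P\big(|S_N|\ge Nt\big)\le2e^{-N r_M(t)},\qquad\text{where}\quad r_M(t)=\min\left(\frac t2,\ \frac{t^2}{4\log^2(2M)}\right).$$

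*Proof.* See Appendix A.2.

**Remark 1.** The original proof of Theorem 1 bounds the entropy and the cross-entropy, maximizes a power sum over the simplex, and proves two sub-exponential norm estimates. It then imports the equivalence between two definitions of a sub-exponential variable, and the value of $c$ depends on a numerical constant in that equivalence. Lemma 1 replaces all of these steps. The final Chernoff step is common to both proofs, and we write it out in full.

**Remark 2.** The linear term in $r_M$ is within a factor of two of the best possible. Let $A=B$ draw independent tokens from the distribution $(1-\delta,\delta)$. The string consisting only of the rare token has probability $\delta^N$. On that string, $S_N/N=(1-\delta)\log\frac{1-\delta}{\delta}$, which is asymptotic to $\log(1/\delta)$ as $\delta\to0$.

## 5. Statistical test

The detection test of Radvand et al. (2025) attributes a text to $A$ when $|l_A-h_N(A,A)|\le t$. A false attribution is a Type I error, and a missed attribution is a Type II error.

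**Proposition 1.** *The Type II error probability is at most $2e^{-Nr_K(t)}$. Suppose also that Assumption 1 holds and that $|h_N(B,A)-h_N(A,A)|\ge\epsilon_2>t$ almost surely under $B$. Then the Type I error probability is at most $2e^{-Nr_{1/\epsilon}(\epsilon_2-t)}$.*

*Proof.* See Appendix B.

**Remark 3.** The proofs of Propositions 1 and 2 in Radvand et al. (2025) invoke their Theorem 1 without the factor $2$ in the denominator of the exponent. Inequality (2) in Appendix A.3 shows that this stronger form is valid.

**Managerial implications.** An auditor who wants to miss at most a fraction $\beta$ of the texts written by $A$ can require $N\ge\log(2/\beta)/r_K(t)$ tokens. This threshold is less than a quarter of the one given by Theorem 1(a), and the test itself is unchanged.

## 6. Conclusion

The concentration of log-perplexity follows from a bound on the conditional mean of the inverse token probability. Symmetrization turns that bound into a comparison with a fair coin, and halving carries the comparison to the scale that the Chernoff argument needs. This proves the same-model and cross-model inequalities together, with improved constants.

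## Appendix A. Concentration inequality proofs

Section A.1 bounds the MGF for one token. Section A.2 multiplies these bounds along the text, and Section A.3 substitutes the two values of $M$. Throughout, $\Lambda=\{1,\frac12,\frac14,\dots\}$.

### A.1. Lemma 1 and its proof

**Lemma 1 (halving).** *Let $Z\ge0$ take finitely many values and satisfy $\mathbb Ee^Z\le\cosh L$. Then $\mathbb Ee^{\pm\lambda(Z-\mathbb EZ)}\le\cosh(\lambda L)$ for every $\lambda\in\Lambda$.*

*Proof.* Let $Z'$ be an independent copy of $Z$, and put $D=Z-Z'$. Jensen's inequality in $Z'$ and the symmetry of $D$ give
$$\mathbb Ee^{\pm\lambda(Z-\mathbb EZ)}\le\mathbb Ee^{\pm\lambda D}=\mathbb E\cosh(\lambda D).$$
We prove $\mathbb E\cosh(\lambda D)\le\cosh(\lambda L)$ by induction along $\Lambda$. For $\lambda=1$, since $Z'\ge0$,
$$\mathbb E\cosh D=\mathbb Ee^{Z-Z'}\le\mathbb Ee^Z\le\cosh L .$$
If the claim holds for $\lambda$, then the Cauchy–Schwarz inequality and the half-angle formula give
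$$\Big(\mathbb E\cosh\frac{\lambda D}2\Big)^2\le\mathbb E\cosh^2\frac{\lambda D}2=\frac{1+\mathbb E\cosh(\lambda D)}2\le\frac{1+\cosh(\lambda L)}2=\cosh^2\frac{\lambda L}2 .$$
Taking square roots proves the claim for $\lambda/2$. ∎

### A.2. Proof of Theorem 2

Put $L=\log(2M)$, so that $M\le\cosh L$. Let $\lambda$ be the largest element of $\Lambda$ with $\lambda\le t/L^2$. Either $\lambda=1$ or $2\lambda>t/L^2$, and in both cases $\lambda t/2\ge r_M(t)$.

Apply Lemma 1 to the conditional law of $Z_n$ given the preceding tokens. The standard inequality $\cosh x\le e^{x^2/2}$, which holds term by term because $(2k)!\ge2^kk!$, then gives
$$\mathbb E_{n-1}e^{\pm\lambda X_n}\le\cosh(\lambda L)\le e^{\lambda^2L^2/2}\le e^{\lambda t/2}.\tag{1}$$
Using (1) successively for $n=N,\dots,1$ yields $\mathbb Ee^{\pm\lambda S_N}\le e^{N\lambda t/2}$. By Markov's inequality for each sign,
$$\mathbb P\big(|S_N|\ge Nt\big)\le2e^{-N\lambda t}e^{N\lambda t/2}\le2e^{-Nr_M(t)}.\qquad∎$$

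### A.3. Proof of Theorem 1

In part (a), take $M=K$, since
$$\mathbb E_{n-1}e^{Z_n}=\sum_{y:\,p_n^A(y)>0}\frac{p_n^A(y)}{p_n^A(y)}\le K .$$
In part (b), take $M=1/\epsilon$, since $e^{Z_n}=1/p_n^A(Y_n)\le1/\epsilon$ almost surely. If $\epsilon>1/2$, every $p_n^A$ is a point mass, so $S_N=0$ and there is nothing to prove. We may therefore assume $M\ge2$ in both parts.

Then $4\log M\ge2\log(2M)\ge2$, and Theorem 2 gives
$$\mathbb P\big(|S_N|\ge Nt\big)\le2\exp\left[-\frac{Nt}{4\log M}\min\left(1,\frac t{4\log M}\right)\right].\tag{2}$$
Because $c>8$, the exponent in (2) is more than four times the one claimed in Theorem 1. This proves both parts. ∎

## Appendix B. Statistical test proof

If $A$ generates the text, a Type II error means $|S_N|>Nt$, and Theorem 2 applies with $M=K$. If $B$ generates the text, a Type I error implies
$$\frac{|S_N|}{N}=|l_A-h_N(B,A)|\ge|h_N(B,A)-h_N(A,A)|-|l_A-h_N(A,A)|\ge\epsilon_2-t,$$
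and Theorem 2 applies with $M=1/\epsilon$. This proves Proposition 1. ∎
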